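# A Completeness Dichotomy for Counting Constraints in Hereditary Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint on the values of counting aggregates is redundant in a program if adding it produces a strongly equivalent program. We determine when redundancy can be proved in $HT_\#$, the deductive system of Fandinno and Lifschitz. We consider safe programs that have no arithmetic inside atoms and use aggregates only as lower bounds, and constraints whose aggregates are safe as well. Fix a condition on the counts that is definable in Presburger arithmetic. Then $HT_\#$ proves all redundancies of this form if and only if the condition is a positive Boolean combination of equations, congruences, and comparisons of a single count with a constant. For linear arithmetic and an effective order of terms, these are also exactly the conditions for which redundancy is decidable. The completeness half extends to polynomial equations and to the replacement of one aggregate by another.

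## 1 Introduction

Two logic programs are strongly equivalent if one can be exchanged for the other inside any larger program without changing the stable models (Lifschitz et al. 2001). For the language mini-GRINGO with counting (MGC), Fandinno and Lifschitz (2025) proposed to establish this relation by proofs in a deductive system called $HT_\#$. They showed that the system is sound and left open whether it is complete.

We study this question for equivalences that express a relationship between counts. Consider, for instance, the program

$$
\begin{array}{l}
e(Y,X)\leftarrow e(X,Y),\\
\leftarrow e(X,X),\\
\leftarrow e(V,W)\land \mathit{count}\{X:e(V,X)\}\ge 3,
\end{array}
$$

which describes graphs of degree at most two. The constraint

$$
\begin{array}{l}
\leftarrow \mathit{count}\{X:e(X,Y)\}=M\ \land\\
\quad\ \mathit{count}\{X:e(X,Y)\land e(X,Z)\land Y<Z\}=N\ \land\ (M-N)\backslash 2\ne 0
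\end{array}
$$

is redundant in this program, because a finite graph of this kind has an even number of vertices of degree one. Is every such fact provable in $HT_\#$?

The answer depends on the arithmetic condition imposed on the counts. We work with *hereditary* programs: they are safe, their atoms contain no arithmetic, and their aggregates are lower bounds. The aggregates in the constraint are subject to the same restrictions on safety and arithmetic. We call a condition *equational* if it is built by conjunction and disjunction from polynomial equations, congruences, and comparisons of a single count with a constant. These definitions are given in Section 3, after a review of MGC and $HT_\#$ in Section 2.

Section 4 shows that $HT_\#$ proves every redundancy with an equational condition. In the same setting, it justifies every correct replacement of a lower bound on one count by a shifted lower bound on another. The main example of Fandinno and Lifschitz, for which they devised three inductive lemmas, is a special case.

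Section 5 shows that nothing more can be achieved within Presburger arithmetic. For every Presburger condition that is not equational, such as $M\le N$ or $M\ne N$, some redundancy is unprovable. The program in this counterexample contains neither aggregates nor arithmetic, and it works for every order of terms. In particular, $HT_\#$ is incomplete.

If arithmetic in the program is linear and the order of terms is effective, the same line separates decidable redundancy problems from undecidable ones. This agreement is not automatic. All true sentences of arithmetic are axioms of $HT_\#$, so undecidability alone does not prevent completeness. What the system lacks is the ability to choose one witness for each member of a finite set. For equational conditions, we show that this choice can be avoided.

Section 6 discusses earlier work. Proofs are collected in the appendix.

## 2 Background

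### 2.1 Programs and their HT-models

We follow the terminology of Fandinno and Lifschitz (2025, Section 2). *Precomputed terms* form a countable totally ordered set. It includes infinitely many symbolic constants and, as a contiguous block, the numerals $\overline n$ for all integers $n$.

The body of a rule is a conjunction of literals, comparisons, and aggregate atoms $\mathit{count}\{E\}\ge t$ and $\mathit{count}\{E\}\le t$. The conjunction of the last two is written $\mathit{count}\{E\}=t$. An *aggregate element* $E$ has the form $\mathbf X:\mathbf L$, where $\mathbf L$ is a conjunction of literals and comparisons. A variable is *local* in a rule if it occurs only within aggregate elements, and *global* otherwise. The variables $\mathbf X$ must be local.

An *HT-interpretation* is a pair $\langle\mathcal X,\mathcal Y\rangle$ of sets of precomputed atoms with $\mathcal X\subseteq\mathcal Y$. It is *total* if $\mathcal X=\mathcal Y$. An atom $A$ is true in it if $A\in\mathcal X$; the literal $\mathit{not}\ A$ is true if $A\notin\mathcal Y$; and $\mathit{not}\ \mathit{not}\ A$ is true if $A\in\mathcal Y$.

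Fix values of the global variables. A *witness* for a tuple $\mathbf x$ and an element $\mathbf X:\mathbf L$ is an assignment to the local variables of $\mathbf L$ that maps $\mathbf X$ to $\mathbf x$ and makes $\mathbf L$ true. The *count* of the element is the number of tuples that have a witness; it may be infinite. The atom $\mathit{count}\{E\}\ge t$ is true if, for some integer $n$ not exceeding the count of $E$, some value of $t$ is at most $\overline n$. The atom $\mathit{count}\{E\}\le t$ is true if some value of $t$ is at least $\overline n$ for all integers $n$ not exceeding the count of $E$ in $\langle\mathcal Y,\mathcal Y\rangle$.

The pair $\langle\mathcal X,\mathcal Y\rangle$ is an *HT-model* of a program if, both in $\langle\mathcal X,\mathcal Y\rangle$ and in $\langle\mathcal Y,\mathcal Y\rangle$, every instance of a rule with a true body has a true head. Here a head $\{A\}$ is read as $A\lor\mathit{not}\ A$, and the empty head is false. Programs are strongly equivalent iff they have the same HT-models (Fandinno and Lifschitz 2025, Appendices B.5–B.7).

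### 2.2 Deductive system $HT_\#$

The translation $\tau^*$ turns a program into a first-order sentence with a general sort and an integer subsort. Literals and comparisons are translated by an operator $\tau^B$ into formulas over a signature $\sigma_0$. This signature consists of the precomputed terms, arithmetic operations, comparison symbols, and the predicates of programs.

For every formula $F(\mathbf X,\mathbf V)$ over $\sigma_0$ there are additional predicates $\mathit{Atleast}_F$, $\mathit{Atmost}_F$ and $\mathit{Start}_F$. Aggregate atoms with the element $\mathbf X:\mathbf L$ are translated using the first two. In this case $F$ is $\exists\mathbf W\,\tau^B(\mathbf L)$, where $\mathbf W$ lists the local variables other than $\mathbf X$.

The system $HT_\#$ extends the quantified logic of here-and-there by four groups of axioms. The group $\mathit{Std}$ consists of all sentences about precomputed terms, their order and arithmetic that are true in the standard interpretation. The group $\mathit{Ind}$ is induction on nonnegative integers, for all formulas. The group $D_0$ consists of the universal closures of

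$$
\begin{array}{l}
N\le \overline 0\to \mathit{Start}_F(\mathbf X,\mathbf V,N),\\
\mathit{Start}_F(\mathbf X,\mathbf V,\overline 1)\leftrightarrow F,\\
N>\overline 0\to\big(\mathit{Start}_F(\mathbf X,\mathbf V,N+\overline 1)\leftrightarrow F\land\exists\mathbf U(\mathbf X<\mathbf U\land \mathit{Start}_F(\mathbf U,\mathbf V,N))\big),
\end{array}
$$

where $N$ is an integer variable and tuples are compared lexicographically. The group $D_1$ consists of the universal closures of

$$
\begin{array}{l}
\mathit{Atleast}_F(\mathbf V,Y)\leftrightarrow\exists\mathbf XN(\mathit{Start}_F(\mathbf X,\mathbf V,N)\land N\ge Y),\\
\mathit{Atmost}_F(\mathbf V,Y)\leftrightarrow\forall\mathbf XN(\mathit{Start}_F(\mathbf X,\mathbf V,N)\to N\le Y).
\end{array}
$$

We use three facts from Fandinno and Lifschitz (2025).

* **(F1)** If $HT_\#$ proves $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$, then $\Pi_1$ and $\Pi_2$ are strongly equivalent (Theorem 1).
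* **(F2)** A sentence is derivable in $HT_\#$ from a set $\Gamma$ iff it is satisfied by every first-order HT-interpretation that satisfies $\Gamma$ and the four groups of axioms (Appendices B.3 and B.4, based on Fandinno and Lifschitz 2023).
* **(F3)** $HT_\#$ proves that $\mathit{Atmost}_F(\mathbf V,N)$ is equivalent to $\neg\mathit{Atleast}_F(\mathbf V,N+\overline 1)$. It also proves that $\mathit{Atleast}_F(\mathbf V,Y)\land\mathit{Atmost}_F(\mathbf V,Y)$ can hold only for a nonnegative integer $Y$ (Propositions 1 and 3).

## 3 Counting laws

### 3.1 Hereditary programs

An atom is *flat* if its arguments are variables or precomputed terms. An aggregate element is *plain* if its atoms are flat and each of its local variables is an argument of an atom that occurs in it without negation. A program is *hereditary* if, in each of its rules,

* all atoms are flat;
* every global variable is an argument of an unnegated atom in the body, outside aggregates;
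* every aggregate atom has the form $\mathit{count}\{E\}\ge t$ with plain $E$.

Recursion, negation, choice rules and constraints are allowed. Comparisons and the bounds $t$ may contain arbitrary arithmetic. The name refers to the fact that deleting terms from an HT-model of such a program leaves an HT-model (Lemma 2).

### 3.2 Laws and counterexamples

A *condition* is a set $\Phi\subseteq\mathbb N^r$ whose complement is defined by a disjunction $\Psi_1\lor\dots\lor\Psi_s$ of conjunctions of MGC comparisons in the variables $N_1,\dots,N_r$. By quantifier elimination, every set definable in Presburger arithmetic is a condition.

A *guard* is a conjunction $G$ of comparisons and literals with flat atoms. We denote the list of its variables by $\mathbf V$. A *$\Phi$-law* is a program $\Lambda$ of the form

$$
\leftarrow G\land \mathit{count}\{E_1\}=N_1\land\dots\land \mathit{count}\{E_r\}=N_r\land\Psi_i\qquad(i=1,\dots,s),
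$$

where the elements $E_j$ are plain and the variables $N_j$ occur neither in $G$ nor in these elements. The law is *valid* in a program $\Pi$ if $\Pi\cup\Lambda$ is strongly equivalent to $\Pi$. It is *provable* in $\Pi$ if $HT_\#$ proves $\tau^*(\Pi\cup\Lambda)\leftrightarrow\tau^*\Pi$. By (F1), provable laws are valid.

A *counterexample* is an HT-model of $\Pi$, together with values $\mathbf v$ of $\mathbf V$, such that $G$ is true and the counts of $E_1,\dots,E_r$ are finite and form a vector outside $\Phi$. Since $\Lambda$ consists of constraints, it is valid in $\Pi$ iff there is no total counterexample.

A condition is *equational* if it can be defined by a formula built with $\land$ and $\lor$ from formulas of the forms

$$
P(n_1,\dots,n_r)=0,\qquad P(n_1,\dots,n_r)\equiv 0\pmod m,\qquad n_j\prec t.
$$

Here $P$ is a polynomial with integer coefficients, $m>0$ and $t$ are integers, and $\prec$ is any comparison symbol.

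Two further definitions are needed only for statements about decidability. We call $\Pi$, $G$ and $E_j$ *linear* if the only operations in them are addition, subtraction and multiplication by numerals. The order of terms is *effective* if satisfiability is decidable for conjunctions of comparisons between precomputed terms and variables ranging over non-numerals. This is so, for example, when the numerals are followed by a computable list of all other terms.

## 4 Completeness for equational conditions

**Proposition 1.** *Given a hereditary program $\Pi$ and a $\Phi$-law with equational $\Phi$, one can compute a number $\beta$ with the following property. If there is a counterexample, then there is one in which $\mathbf v$ and the atoms together involve at most $\beta$ precomputed terms. The same holds for total counterexamples.*

Thus the law is valid as soon as finitely many of its instances, with numerals in place of $N_1,\dots,N_r$, are redundant. This should be compared with the $\omega$-rule of Fandinno and Lifschitz (2025, Section 7), which requires all instances.

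**Theorem 1.** *Let $\Phi$ be equational. Every $\Phi$-law that is valid in a hereditary program is provable in it. If the order of terms is effective, then validity is decidable for linear programs, guards and elements.*

The first assertion does not follow from Proposition 1 by formalizing its proof, because that proof begins by choosing witnesses. We reverse the two steps: first the number of counted tuples is reduced to a fixed bound, and only then are witnesses chosen.

The method also applies to rules with heads, where counts may be infinite and HT-models need not be total. Write $\mathit{Atleast}_j$ for the predicate that corresponds to $E_j$.

**Theorem 2.** *Let $\Pi$ be hereditary, $G$ a guard, $E_1,E_2$ plain elements, $d$ an integer, and $q$ a new predicate symbol. The programs*

$$
\begin{array}{l}
\Pi\cup\{q(\mathbf V,N)\leftarrow G\land \mathit{count}\{E_1\}\ge N+\overline 0\},\\
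\Pi\cup\{q(\mathbf V,N)\leftarrow G\land \mathit{count}\{E_2\}\ge N+\overline d\}
\end{array}\tag{1}
$$

*are strongly equivalent iff the sentence*

$$
\forall\mathbf VN\big(\tau^B(G)\to(\mathit{Atleast}_1(\mathbf V,N)\leftrightarrow \mathit{Atleast}_2(\mathbf V,N+\overline d))\big),\tag{2}
$$

*with an integer variable $N$, is derivable from $\tau^*\Pi$ in $HT_\#$. For an effective order and linear $\Pi,G,E_1,E_2$, this property is decidable.*

By (F3), sentence (2) justifies the corresponding replacement for upper bounds and equalities as well. Take $\Pi=\{p(a)\}$, $d=1$, the empty guard, and the elements $X:p(X)\land X\ne a$ and $X:p(X)$. Then (2) is the formula to which Fandinno and Lifschitz (2025, Section 4) reduce their main example.

Proposition 1 is proved in Appendix A.2, and Theorems 1 and 2 in Appendix A.4.

## 5 The dichotomy

A *border* of a condition $\Phi\subseteq\mathbb N^r$ is a triple of vectors $\mathbf a,\mathbf p,\mathbf w\in\mathbb N^r$, with $\mathbf w\le\mathbf p$ componentwise, such that for all $x,z\in\mathbb N$,

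$$
\mathbf a+x\mathbf p+z\mathbf w\in\Phi\quad\text{iff}\quad z>0.
$$

For instance, $(1,0),(1,1),(0,1)$ is a border of $n_1\le n_2$, and $(0,0),(1,1),(0,1)$ is a border of $n_1\ne n_2$.

**Theorem 3.** *Let $\Phi$ be a condition with a border. For every order of terms, there are a hereditary program without aggregates and arithmetic, and a $\Phi$-law that is valid but not provable in it. Validity of $\Phi$-laws in programs of this kind is undecidable, even with an empty guard and elements without arithmetic.*

The unprovable law is a form of Ramsey's theorem. The program lists a set of requirements, and the law says that if their number is finite, then fewer than all of them are met. Meeting all of them would give a finite set with at least $3\cdot N!$ elements, each of which owns some tokens. Pairs of tokens would be colored in $N$ colors without monochromatic triangles. To see that this is impossible, one picks a token for each element. In Appendix A.6 we construct a model of the relevant axioms in which no such choice is definable and all requirements are met.

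**Proposition 2.** *Every condition definable in Presburger arithmetic is equational or has a border.*

The proof is in Appendix A.5. Together with Theorems 1 and 3, this proposition gives our main result.

**Theorem 4.** *For every condition $\Phi$ definable in Presburger arithmetic and every order of terms, the following are equivalent:*

* *(a) $\Phi$ is equational;*
* *(b) $\Phi$ has no border;*
* *(c) every $\Phi$-law that is valid in a hereditary program is provable in it.*

*If the order is effective, they are also equivalent to:*

* *(d) validity of $\Phi$-laws in hereditary programs is decidable for linear programs, guards and elements.*

*Proof.* By Theorem 1, (a) implies (c) and, for an effective order, (d). By Theorem 3, each of (c) and (d) implies (b). By Proposition 2, (b) implies (a). ∎

## 6 Comparison with earlier work

Lifschitz (2021) showed that here-and-there with arithmetic is incomplete for programs without aggregates. Induction in that system is restricted to arithmetical formulas, whereas Theorem 3 holds in the presence of full induction and true arithmetic. The first deductive system for MGC is due to Lifschitz (2022). Completeness for MGC was obtained by Fandinno and Lifschitz (2025) using rules with infinitely many premises. Fandinno and Hansen (2025) characterize strong equivalence semantically for a larger class of aggregates.

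The conditions $n_1=n_2$ and $n_1\le n_2$ have been studied in database theory, as equivalence and containment of counting queries. Cohen et al. (2005) decide equivalence in the presence of negation and comparisons when all variables are counted. For count-distinct queries, they decide equivalence over databases of a given size. Bagheri Harari and Tannen (2015) treat conjunctive count-distinct queries over dense orders, and Chen and Mengel (2016) treat existential positive queries. Cohen (2026) studies small counterexamples for queries that mix set and bag semantics. Jayram et al. (2006) prove that containment is undecidable for conjunctive queries with inequalities. These papers do not address provability in $HT_\#$ or classify the conditions on counts.

Several of our tools are borrowed. Bounding the union of small minimal hitting sets is a standard technique of parameterized complexity (Damaschke 2006). The use of Ramsey's theorem to make a polynomial symmetric is familiar from work on polynomials modulo composite numbers (see Barrington et al. 1994). The model in Appendix A.6 is a Fraïssé construction, used in the spirit of the Fraenkel–Mostowski models in which choice fails.

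## 7 Conclusion

For counting laws in hereditary programs, $HT_\#$ is complete for a Presburger condition exactly when that condition is equational. Under the stated effectiveness assumptions, these are also the decidable cases.

The classification does not cover programs with upper bounds in rule bodies or with arithmetic inside atoms. Among conditions outside Presburger arithmetic, it covers only those that are equational or have a border. Our bound $\beta$ comes from Ramsey's theorem and is far too large for practical use; we have not tried to optimize it.

## Appendix A: Proofs

### A.1 A combinatorial lemma

**Lemma 1.** *From an equational condition $\Phi\subseteq\mathbb N^r$ and positive integers $c,\kappa$, one can compute a number $\beta$ with the following property.*

*Let $D$ be a finite set, and let $K\subseteq D$ have at most $\kappa$ elements. For $j=1,\dots,r$, let $\mathcal W_j$ be a set of pairs $(\mathbf x,W)$, where $W\subseteq D$, $|W|\le c$, and $\mathbf x$ is a tuple of $k_j\le c$ members of $W$. For $S\subseteq D$, let $n_j(S)$ be the number of tuples $\mathbf x$ such that $(\mathbf x,W)\in\mathcal W_j$ for some $W\subseteq S$, and let $\mathbf n(S)=(n_1(S),\dots,n_r(S))$.*

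*If $\mathbf n(D)\notin\Phi$, then $\mathbf n(S)\notin\Phi$ for some $S$ such that $K\subseteq S\subseteq D$ and $|S|\le\beta$.*

*Proof.* Fix an equational definition of $\Phi$. Let $t>0$ exceed the constants in its comparisons, let $m$ be a common multiple of its moduli, and let $e$ be the sum of the degrees of its equations. Let $P$ be the product of the polynomials in those equations that are false for $\mathbf n(D)$. Call $S$ *faithful* if $P(\mathbf n(S))\ne0$ and, for all $j$,

$$
n_j(S)\equiv n_j(D)\pmod m,\qquad \min(n_j(S),t)=\min(n_j(D),t).
$$

If $S$ is faithful, then every atomic formula of the definition that holds for $\mathbf n(S)$ holds for $\mathbf n(D)$. Hence $\mathbf n(S)\notin\Phi$.

For each $j$, choose $\min(n_j(D),t)$ counted tuples, and add one set $W$ for each of them to $K$. The resulting set $K'$ has at most $\kappa+rtc$ elements, and the requirement on minima holds for all supersets of $K'$. Let $S$ be a minimal faithful superset of $K'$, and let $s=|S\setminus K'|$. We show that $s$ is bounded.

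Put $\ell=m\cdot c!$. By Ramsey's theorem, we can compute $y$ such that, whenever the subsets of size at most $c$ of a $y$-element set are colored in $m^r$ colors, there is a subset with $\ell(ec+1)$ elements on which the color depends only on the size.

*Step 1: making the counts polynomial.* Let $\mathbf x$ be counted in $n_j(S)$. A set $U\subseteq S\setminus K'$ *kills* $\mathbf x$ if it meets every $W\subseteq S$ with $(\mathbf x,W)\in\mathcal W_j$. Every minimal killing set can be generated from $\emptyset$ by repeatedly adding an element of the first $W$ not yet met. So at most $c^y$ minimal killing sets have size at most $y$. Their union $K_{j,\mathbf x}$ has at most $yc^y$ elements.

Choose a random $y$-element subset $Y$ of $S\setminus K'$. The probability that it has more than $c$ elements in common with some $K_{j,\mathbf x}$ is at most

$$
r\,(s+\kappa+rtc)^c\,(yc^y)^{c+1}\,(y/s)^{c+1}.
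$$

This is less than 1 once $s$ exceeds a computable bound. Suppose that it does, and fix $Y$ with $|Y\cap K_{j,\mathbf x}|\le c$ for all $j$ and $\mathbf x$. Whether a subset $U$ of $Y$ kills $\mathbf x$ depends only on $U\cap K_{j,\mathbf x}$. Consequently there are integers $\alpha_j(Z)$ such that

$$
n_j(S\setminus U)=\sum_{Z\subseteq U,\ |Z|\le c}\alpha_j(Z)\qquad\text{for all }U\subseteq Y.
$$

*Step 2: preserving the congruences.* Color $Z$ by the residues of $\alpha_1(Z),\dots,\alpha_r(Z)$ modulo $m$. Take a subset of $Y$ with $\ell(ec+1)$ elements on which the color depends only on $|Z|$, and split it into $ec+1$ blocks of size $\ell$. If $U$ is a union of blocks, then $m$ divides $\binom{|U|}{i}$ for $1\le i\le c$. Hence $n_j(S\setminus U)\equiv n_j(S)\pmod m$.

*Step 3: preserving the disequation.* For such $U$, the number $P(\mathbf n(S\setminus U))$ is a polynomial of degree at most $ec$ in the $ec+1$ indicator variables of the blocks. Its alternating sum over all unions of blocks is therefore zero. The term for $U=\emptyset$ is nonzero, so the term for some nonempty $U$ is nonzero too. Then $S\setminus U$ is faithful, contrary to minimality. ∎

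### A.2 Proof of Proposition 1

From now on, $C$ consists of $\overline0$ and the precomputed terms that occur as arguments of atoms in $\Pi$, $G$ and the elements $E_j$. By $c$ we denote a positive bound on the number of local variables in each $E_j$.

**Lemma 2.** *Let $\langle\mathcal X,\mathcal Y\rangle$ be an HT-model of a hereditary program $\Pi$, and let $D$ be a set of terms containing $C$ and $\mathbf v$. Delete from $\mathcal X$ and $\mathcal Y$ all atoms with an argument outside $D$. The result is an HT-model of $\Pi$. The truth value of $G$ is unchanged, and the witnesses for $E_j$ are the old witnesses with all values in $D$.*

*Proof.* Flat literals with arguments in $D$ keep their truth values. Every local variable of a plain element occurs in an unnegated atom, so new witnesses take their values in $D$. This proves the claims about $G$ and $E_j$.

Suppose that the body of an instance of a rule is true after the deletion. Then its global variables have values in $D$. Its literals were true before the deletion, and so were its lower bounds, because counts have not increased. Hence its head was true. The arguments of the head are in $D$, so it remains true. The same argument applies to $\langle\mathcal Y,\mathcal Y\rangle$. ∎

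Given a counterexample, let $K$ consist of $C$ and the members of $\mathbf v$. Form a finite set $D$ by adding to $K$ the values of one witness for each counted tuple. Let $\mathcal W_j$ consist of the pairs $(\mathbf x,W)$, where $W\subseteq D$ is the set of values of a witness for $\mathbf x$ and $E_j$. Lemma 1 gives a set $S$ with at most $\beta$ elements. By Lemma 2, the restriction to $S$ is a counterexample, and it is total if the given one is. ∎

**Corollary 1.** *For hereditary $\Pi$, equational $\Phi$, an effective order and linear $\Pi,G,E_j$, the existence of a counterexample is decidable. So is the existence of a total counterexample.*

*Proof.* Take at most $\beta$ placeholders for distinct terms, including those for $C$ and $\mathbf v$. There are finitely many ways to choose

* the atoms over the placeholders, with the predicates occurring in the input;
* the truth values of all instances of comparisons in the input;
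* the results of comparing the instances of bounds in $\Pi$ with the possible counts.

These choices determine whether we have a counterexample. It remains to test whether some terms realize them. After deciding which placeholders are numerals, this splits into a problem of Presburger arithmetic and a problem about the order of non-numerals. Both are decidable. ∎

### A.3 Models of $HT_\#$

Let $\mathfrak M=\langle\mathcal H,I\rangle$ be a first-order HT-interpretation satisfying the axioms of $HT_\#$. Here $I$ is a classical interpretation, and $\mathcal H$ is a set of atoms true in $I$. Its integers may be nonstandard. The total interpretation determined by $I$ satisfies the axioms too, by persistence. A set of tuples is *definable* if it consists of the tuples for which $\mathfrak M$ satisfies a given formula with parameters.

**Lemma 3.** *Definable sets are closed under Boolean operations and projections, and induction holds for them.*

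*Proof.* For total $\mathfrak M$ this is clear. Otherwise take an atom $A$, with parameters, that is true in $I$ and does not belong to $\mathcal H$. Then $\mathfrak M$ satisfies $F\to A$ iff it does not satisfy $F$. This gives complements; intersections and projections are given by $\land$ and $\exists$.

It follows that every definable set is defined by a formula of the form $F\to A$. Such a formula is true in $I$ for all values of its variables. If it defines a set that contains 0 and is closed under successor on nonnegative integers, then $\mathfrak M$ satisfies the antecedent of the corresponding instance of $\mathit{Ind}$, and hence its consequent. ∎

The integers of $\mathfrak M$ satisfy true arithmetic. By Lemma 3, the usual coding of finite sets is available: every definable subset of an interval $[0,\nu]$ is coded by an integer (see Kaye 1991).

Call a definable set *bounded* if it has a definable injection into such an interval. Its *size* is the number of elements of the image, computed in $\mathfrak M$. The size does not depend on the injection. Bounded sets are closed under definable subsets, definable images, finite unions and finite products. The word "finite" keeps its ordinary meaning.

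**Lemma 4.** *Let $T$ be the set of tuples $\mathbf x$ for which $\mathfrak M$ satisfies $F(\mathbf x,\mathbf v)$, and let $\nu$ be an integer of $\mathfrak M$. Then $\mathfrak M$ satisfies $\mathit{Atleast}_F(\mathbf v,\nu)$ iff $T$ is unbounded or has size at least $\nu$.*

*Proof.* Suppose that $T$ is bounded. By $D_0$ and induction on $\nu\ge1$, $\mathit{Start}_F(\mathbf x,\mathbf v,\nu)$ implies that $\mathbf x\in T$ and that $\{\mathbf u\in T:\mathbf u\ge\mathbf x\}$ has size at least $\nu$. By $D_1$, $\mathit{Atleast}_F(\mathbf v,\nu)$ therefore implies that $T$ has size at least $\nu$.

Now let $T$ be arbitrary, and suppose that $\mathit{Atleast}_F(\mathbf v,\nu)$ fails. Then $\nu>0$. For $\mathbf x\in T$, the formula $\mathit{Start}_F(\mathbf x,\mathbf v,i)$ holds for $i=1$ and fails for all $i\ge\nu$. Let $\rho(\mathbf x)$ be the largest $i$ for which it holds. If $\mathbf x<\mathbf u$ are both in $T$, then $\rho(\mathbf x)>\rho(\mathbf u)$ by $D_0$. Thus $\rho$ is a definable injection of $T$ into $[1,\nu-1]$. ∎

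For the rest of this subsection, assume that $\mathfrak M$ satisfies $\tau^*\Pi$ for a hereditary $\Pi$, and that $G$ is true for a tuple $\mathbf v$ of its elements. Witnesses in $\mathfrak M$ are defined as in Section 2.1. Let $T_j$ be the set of tuples that have a witness for $E_j$, and let $K$ consist of $C$ and the members of $\mathbf v$.

**Lemma 5.** *Let $D\supseteq K$ be a finite set of elements of $\mathfrak M$. Let $m_j$ be the number of tuples that have a witness for $E_j$ with all values in $D$. There are an HT-model of $\Pi$, total if $\mathfrak M$ is, and values of $\mathbf V$ for which $G$ is true and each $E_j$ has count $m_j$.*

*Proof.* Describe the elements of $D$ by a conjunction that records

* their distinctness, and which of them are members of $C$;
* the truth values of all instances over $D$ of the comparisons in $\Pi$, $G$ and $E_j$;
* for each instance over $D$ of a bound $t$ in $\Pi$, and each possible count $i$ over $D$, whether $t$ has a value that is at most $\overline i$.

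This conjunction involves only order and arithmetic. Its existential closure is true in $I$, so its negation is not in $\mathit{Std}$. Hence some precomputed terms satisfy the same description. Copy to these terms the atoms over $D$ from $\mathcal H$ and from $I$, obtaining sets $\mathcal X$ and $\mathcal Y$.

The claims about $G$ and $E_j$ follow as in Lemma 2. Suppose that a body of a rule of $\Pi$ is true in $\langle\mathcal X,\mathcal Y\rangle$. Then the corresponding literals and comparisons are true in $\mathfrak M$. If an aggregate element in this body has count $i$, then at least $i$ tuples have witnesses in $\mathfrak M$. By Lemma 4 and $D_1$, the corresponding lower bound is true in $\mathfrak M$ as well. So the head is true in $\mathfrak M$, and therefore in the copy. For $\langle\mathcal Y,\mathcal Y\rangle$, apply the same argument to the total interpretation determined by $I$. ∎

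**Lemma 6.** *Let $\Phi$ be equational. If all $T_j$ are bounded and the vector of their sizes is outside $\Phi$ in the sense of $\mathfrak M$, then there is a counterexample. It is total if $\mathfrak M$ is.*

*Proof.* Let $D_*$ consist of $K$ and all entries of the tuples in $T_1,\dots,T_r$. This set is bounded. Let $\mathcal W_j$ consist of the pairs $(\mathbf x,W)$, where $W$ is the intersection of $D_*$ with the set of values of a witness for $\mathbf x$ and $E_j$. No witnesses have been chosen here. Through an injection of $D_*$ into the integers, each $\mathcal W_j$ is coded in $\mathfrak M$, and $n_j(D_*)$ is the size of $T_j$.

For fixed $\Phi$, $c$, $\kappa=|K|$ and the corresponding $\beta$, the property in Lemma 1 is a true sentence of arithmetic. So it holds in $\mathfrak M$. We obtain a set $S$ with $K\subseteq S\subseteq D_*$, $|S|\le\beta$ and $\mathbf n(S)\notin\Phi$. Since $\beta$ is a standard number, $S$ is finite, and so is the set of tuples counted in $\mathbf n(S)$.

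For each of these tuples, choose a witness whose values in $D_*$ belong to $S$. Add the values of these witnesses to $S$, and call the result $D$. Then $D$ is finite and $D\cap D_*=S$. Consequently the tuples with a witness for $E_j$ in $D$ are exactly those counted in $n_j(S)$. Now apply Lemma 5. ∎

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Suppose that $\Lambda$ is not provable in $\Pi$. By (F2), some model of the axioms and of $\tau^*\Pi$ does not satisfy $\tau^*\Lambda$. Since $\tau^*\Lambda$ is a conjunction of universally quantified negations, we may take this model to be total. It satisfies the body of one of the constraints for some values of $\mathbf V,N_1,\dots,N_r$. By (F3) and Lemma 4, each $T_j$ is bounded, and its size is the value of $N_j$. Lemma 6 gives a total counterexample, so $\Lambda$ is not valid.

Decidability follows from Corollary 1. ∎

*Proof of Theorem 2.* Let $\Phi$ be the condition $n_2=n_1+d$. If (2) is derivable, then programs (1) are strongly equivalent by (F1). We prove two claims that close the cycle of implications. Decidability then follows from Corollary 1.

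*Claim: if programs (1) are strongly equivalent, then there is no counterexample.*

Suppose that $\langle\mathcal X,\mathcal Y\rangle,\mathbf v$ is a counterexample with counts $n_1,n_2$. For some integer $n$, exactly one of the inequalities $n_1\ge n$ and $n_2\ge n+d$ holds. Change the atoms with the predicate $q$ so that $\mathcal Y$ contains all of them and $\mathcal X$ contains all except $q(\mathbf v,\overline n)$. The result is an HT-model of exactly one of the two programs.

*Claim: if there is no counterexample, then (2) is derivable.*

By (F2), it is enough to show that in every $\mathfrak M$, total or not, and for every $\mathbf v$ as in Appendix A.3, the formulas $\mathit{Atleast}_1(\mathbf v,\nu)$ and $\mathit{Atleast}_2(\mathbf v,\nu+d)$ hold for the same integers $\nu$.

*Case 1: both $T_j$ are unbounded.* Both formulas always hold, by Lemma 4.

*Case 2: both are bounded.* By Lemma 6, the size of $T_2$ is the size of $T_1$ plus $d$. Apply Lemma 4.

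*Case 3: exactly one is bounded.* We show that this is impossible. Suppose that $T_1$ is bounded; the other case is symmetric. Let $D_*$ consist of $K$ and the entries of the tuples in $T_1$. Fix a standard number $\ell>(|K|+c)^c+|d|$. For $\mathbf z\in D_*^c$, let $T_{\mathbf z}$ be the set of tuples that have a witness for $E_2$ whose values in $D_*$ all belong to $K$ or occur in $\mathbf z$. These sets cover $T_2$.

If each $T_{\mathbf z}$ had fewer than $\ell$ elements, then $T_2$ would be bounded. Indeed, we could map $\mathbf x$ to the first $\mathbf z$ with $\mathbf x\in T_{\mathbf z}$, paired with the lexicographic position of $\mathbf x$ in $T_{\mathbf z}$.

So some $T_{\mathbf z}$ contains $\ell$ tuples. Choose a witness of the required kind for each of them. Let $D$ consist of $K$, the entries of $\mathbf z$, and the values of these witnesses. Then $|D\cap D_*|\le|K|+c$. In the notation of Lemma 5, $m_1\le(|K|+c)^c$ and $m_2\ge\ell$. That lemma gives a counterexample, contrary to the assumption. ∎

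### A.5 Proof of Proposition 2

We use the theorem of Ginsburg and Spanier (1966): the subsets of $\mathbb N^r$ definable in Presburger arithmetic are the finite unions of *linear sets* $\mathbf b+\mathbb N\mathbf p_1+\dots+\mathbb N\mathbf p_s$, with all vectors in $\mathbb N^r$.

Assume that $\Phi$ has no border. We show by induction on $r$ that it is equational. The case $r=0$ is trivial.

Consider one linear set $L=\mathbf b+\mathbb N\mathbf p_1+\dots+\mathbb N\mathbf p_s$ in a decomposition of $\Phi$. Let $H$ be the group generated by the $\mathbf p_i$, let $\mathbf w=\mathbf p_1+\dots+\mathbf p_s$, and let $J$ be the set of coordinates in which $\mathbf w$ is positive. Define

$$
\Omega_t=\{\mathbf n\in\mathbb N^r:\ \mathbf n\in\mathbf b+H,\ n_j\ge t\text{ for all }j\in J\}.
$$

This set is equational, because a coset in $\mathbb Z^r$ is defined by linear equations and congruences.

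*Claim: $\Omega_t\subseteq\Phi$ for some $t$.*

This is clear if $J$ is empty. Otherwise suppose that the claim fails. Then $\Omega_0\setminus\Phi$ has points whose coordinates in $J$ are all arbitrarily large, and so does one of its linear components. Hence $\Omega_0\setminus\Phi$ contains a set $\mathbf b'+\mathbb N\mathbf p$, where $\mathbf p$ is positive on $J$.

For each $x\in\mathbb N$, the vector $\mathbf b'+x\mathbf p-\mathbf b$ belongs to $H$. Therefore $\mathbf b'+x\mathbf p+z\mathbf w\in L$ for all large $z$. Thus

$$
h(x)=\max\{z\in\mathbb N:\ \mathbf b'+x\mathbf p+z\mathbf w\notin\Phi\}
$$

is a total function definable in Presburger arithmetic. Its graph is infinite, so it contains a set $(x_0,z_0)+\mathbb N(m,n)$ with $m>0$. Choose $\ell\ge1$ such that $\ell(m\mathbf p+n\mathbf w)\ge\mathbf w$. By the definition of $h$, the triple

$$
\mathbf b'+x_0\mathbf p+z_0\mathbf w,\qquad \ell(m\mathbf p+n\mathbf w),\qquad \mathbf w
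$$

is a border of $\Phi$. This contradiction proves the claim.

Take $t$ large enough for all linear sets in the decomposition. Every point of $\Phi$ lies in one of the sets $\Omega_t$ or has a coordinate less than $t$. So $\Phi$ is the union of these sets and of the slices $\Phi\cap\{n_j=i\}$ with $i<t$. A border of a slice, regarded as a subset of $\mathbb N^{r-1}$, would give a border of $\Phi$. Hence the slices are equational by the induction hypothesis. ∎

### A.6 Proof of Theorem 3

Fix a border $\mathbf a,\mathbf p,\mathbf w$ of $\Phi$. Note that $\mathbf w\ne\mathbf 0$. Only total HT-models matter here, and we regard them as classical models.

#### A.6.1 Encoding sentences by laws

Let $\theta$ be a relational first-order sentence. We can compute its Skolem normal form $\forall\mathbf X\exists\mathbf Y\varphi$, where $\varphi$ is quantifier-free and $\mathbf X=X_1,\dots,X_k$ is nonempty. The models of $\theta$ are exactly the reducts of the models of this sentence. The program $\Pi_\theta$ includes the rules

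$$
\begin{array}{ll}
\mathit{dom}(\overline0),\\
\mathit{need}(\mathbf X)\leftarrow \mathit{dom}(X_1)\land\dots\land \mathit{dom}(X_k),\\
\mathit{need}(\mathbf X)\leftarrow \mathit{has}(\mathbf X,\mathbf Y,S),\\
\mathit{dom}(Z)\leftarrow \mathit{has}(\mathbf X,\mathbf Y,S)&\text{for each }Z\text{ in }\mathbf X,\mathbf Y,\\
\leftarrow \mathit{has}(\mathbf X,\mathbf Y,S)\land\mathbf L&\text{for each term }\mathbf L\text{ of a disjunctive normal form of }\neg\varphi.
\end{array}
$$

For $j=1,\dots,r$, it also includes rules expressing that $e_j(I,\mathbf X,\mathbf Y,S)$ holds iff $I=\overline i$ for some $i$ such that

* $0<i\le a_j$, and all of $\mathbf X,\mathbf Y,S$ equal $\overline0$; or
* $a_j<i\le a_j+w_j$, $\mathit{need}(\mathbf X)$ holds, and all of $\mathbf Y,S$ equal $\overline0$; or
* $a_j+w_j<i\le a_j+p_j$ and $\mathit{has}(\mathbf X,\mathbf Y,S)$ holds.

The "if" direction is expressed by one rule for each $i$. The "only if" direction is expressed by constraints whose bodies contain $e_j(I,\mathbf X,\mathbf Y,S)$. So $\Pi_\theta$ is hereditary and has neither aggregates nor arithmetic. Let $\Lambda$ be the $\Phi$-law with the empty guard and the elements $I,\mathbf X:e_j(I,\mathbf X,\mathbf Y,S)$.

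Call a tuple $\mathbf x$ in $\mathit{need}$ *met* if $\mathit{has}(\mathbf x,\mathbf y,s)$ holds for some $\mathbf y,s$. If $\mathit{need}$ is infinite, then one of the counts is infinite. If it has $x$ met tuples and $z$ other tuples, then the vector of counts is $\mathbf a+x\mathbf p+z\mathbf w$.

Call a model *fulfilled* if $\mathit{need}$ is finite and all its tuples are met. By the definition of a border, $\Lambda$ is valid in a program containing $\Pi_\theta$ iff that program has no fulfilled model.

In a fulfilled model, $\mathit{dom}$ is the universe of a finite model of $\theta$. Conversely, a finite model of $\theta$ on an initial segment of $\mathbb N$ extends to a fulfilled model of $\Pi_\theta$. So $\Lambda$ is valid in $\Pi_\theta$ iff $\theta$ has no finite model. This is undecidable by Trakhtenbrot's theorem (see Börger et al. 1997), which proves the second assertion of Theorem 3.

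#### A.6.2 A valid law

Now take $\theta$ to describe a finite initial segment of arithmetic, with the graphs of addition, multiplication and factorial. It also says that the largest element is $3\cdot N!$ for some $N\ge1$, and that the predicates $\mathit{zero}$, $\mathit{next}$ and $\mathit{last}$ denote $\{0\}$, $\{(i,i+1):i<N\}$ and $\{N\}$. Up to isomorphism, $\theta$ has one finite model for each $N\ge1$.

Let $\Pi$ be obtained from $\Pi_\theta$ by adding

$$
\begin{array}{l}
\mathit{own}(S,X_1)\leftarrow \mathit{has}(\mathbf X,\mathbf Y,S),\\
\leftarrow \mathit{own}(S,X)\land \mathit{own}(S,X')\land X\ne X',\\
\mathit{reach}(S,S',Z)\leftarrow \mathit{own}(S,X)\land \mathit{own}(S',X')\land S<S'\land \mathit{zero}(Z),\\
\leftarrow \mathit{reach}(S,S',Z)\land \mathit{last}(Z),\\
\mathit{color}(S,S',Z)\leftarrow \mathit{reach}(S,S',Z)\land \mathit{next}(Z,Z')\land \mathit{not}\ \mathit{reach}(S,S',Z'),\\
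\leftarrow \mathit{color}(S,S',Z)\land \mathit{color}(S',S'',Z)\land \mathit{color}(S,S'',Z).
\end{array}
$$

Suppose that $\Pi$ has a fulfilled model. Every element of $\mathit{dom}$ owns a term, which we call a token. Choose one token for each element. By the second rule, this gives more than $3\cdot N!$ distinct tokens.

For any two of them, $s<s'$, the predicate $\mathit{reach}$ holds at the first element of the $\mathit{next}$ chain and fails at the last. So the pair receives one of $N$ colors. But every $N$-coloring of the pairs from a set with at least $3\cdot N!$ elements has a monochromatic triangle (Greenwood and Gleason 1955). This contradicts the last rule. Hence $\Lambda$ is valid in $\Pi$.

#### A.6.3 The law is not provable

Suppose that it is. The proof uses finitely many members of $\mathit{Std}$. Let $q$ bound their quantifier depth, and let $C_0$ be the set of precomputed terms occurring in them. We construct a classical interpretation that satisfies these sentences, $\mathit{Ind}$, $D_0$, $D_1$ and $\tau^*\Pi$, but not $\tau^*\Lambda$.

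*Step 1: room in the order.* Write $\equiv_q$ for agreement on sentences of depth at most $q$. Write $B\cdot Q$ for the ordered sum of copies of $B$ indexed by $Q$. By Ehrenfeucht–Fraïssé games, ordered sums preserve $\equiv_q$ in the summands, and $B\cdot Q$ preserves it in both arguments (Rosenstein 1982, Chapter 6).

Choose a strictly monotone sequence $t_0,t_1,\dots$ of symbolic constants on one side of the numerals. We assume that it increases; the other case is symmetric. By Ramsey's theorem, we may assume that all intervals $[t_i,t_{i+1})$ are $\equiv_q$-equivalent. By dropping initial terms, we may assume that their union $J$ is disjoint from $C_0$.

Let $B=[t_0,t_1)\cdot\mathbb Z$, and fix $b_0\in B$. The order $\mathbb N$ is elementarily equivalent to $\mathbb N+\mathbb Z\cdot\mathbb Q$. Consequently

$$
J\equiv_q J+B\cdot\mathbb Q.\tag{3}
$$

Expand the standard model of arithmetic by relations coding the precomputed terms with their order and operations, the set $J$, the order $B$, and the finite models of $\theta$ with Skolem expansions. Let $\mathfrak N$ be a countable proper elementary extension of this structure. We mark by an asterisk the counterparts of these objects in $\mathfrak N$. Fix a nonstandard $\nu$, and let $\mu=3\cdot\nu!$.

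*Step 2: a generic coloring.* We construct a countable ordered set $Q$, an owner function $o:Q\to[0,\mu]$, and a coloring $\chi$ of pairs from $Q$ by numbers below $\nu$, without monochromatic triangles. We require the following *extension property*. Given finitely many points of $Q$, prescribe a new position relative to them, an owner, and colors of the edges to them that create no monochromatic triangle. Then some point of $Q$ realizes this prescription.

Add points one at a time, attending to each of the countably many prescriptions. Give the unprescribed edges of a new point distinct colors that have not been used before. This is possible because there are infinitely many numbers below $\nu$, and it creates no monochromatic triangle. The resulting order $Q$ is dense and has no endpoints.

Let $\mathfrak A$ be the two-sorted structure $(\mathfrak N,Q,<,o,\chi)$. Fix the relative order, including equalities, of the free $Q$-variables of a formula. Then the formula is equivalent in $\mathfrak A$ to a formula of $\mathfrak N$ applied to its numerical variables, the owners of its $Q$-variables, and the colors between them.

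This is proved by induction on formulas. The only nontrivial case is an existential quantifier over $Q$. Split it into cases according to the position of the new point. If the point equals a previous one, substitute. Otherwise, by the extension property, quantify instead over an owner and over colors that create no monochromatic triangle.

Two consequences follow.

* **(i)** Every numerical relation definable in $\mathfrak A$ with parameters is definable in $\mathfrak N$ with parameters.
* **(ii)** Suppose that a tuple satisfies a formula and contains a point $i\in Q$ that is not a parameter of the formula. Then there are infinitely many $i'>i$ such that the tuple still satisfies the formula when $i$ is replaced by $i'$ throughout. Indeed, the extension property gives infinitely many $i'>i$ with the same owner, and with the same position and colors relative to the other points involved.

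*Step 3: the predicates of the program.* Take the precomputed terms of $\mathfrak N$, and insert $B^*\cdot Q$ immediately after $J^*$. By (3),

$$
J^*\equiv_q J^*+B^*\cdot Q.
$$

We have thus replaced a convex set of non-numerals, disjoint from $C_0$, by a $\equiv_q$-equivalent order. The selected members of $\mathit{Std}$ remain true, because Duplicator can copy all moves outside this set.

Interpret $\mathit{dom}$ as $[0,\mu]$, and the predicates of $\varphi$ as in the model of $\theta$ with $N=\nu$. Let $\mathit{need}$ be $\mathit{dom}^k$. For $i\in Q$, let $s_i$ be the copy of $b_0$ with index $i$. The true atoms with the remaining predicates are

* $\mathit{own}(s_i,o(i))$;
* $\mathit{has}(\mathbf x,\mathbf y,s_i)$, where $\mathbf x,\mathbf y$ are tuples from $\mathit{dom}$ satisfying $\varphi$, and $o(i)=x_1$;
* $\mathit{reach}(s_i,s_{i'},z)$, where $i<i'$ and $0\le z\le\chi(i,i')$;
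* $\mathit{color}(s_i,s_{i'},\chi(i,i'))$, where $i<i'$;
* the atoms with $e_j$ required by its definition.

All rules of $\Pi$ are satisfied. Every tuple in $\mathit{need}$ is met, because $o$ is onto. This interpretation is definable in $\mathfrak A$, with the inserted elements represented by pairs from $Q\times B^*$.

*Step 4: counting and induction.* Let $T$ be a set of tuples from the new domain that is definable in $\mathfrak A$. If infinitely many points of $Q$ occur in $T$, put $|T|=\infty$. Otherwise, number the points that occur. By (i), this turns $T$ into a set definable in $\mathfrak N$. Let $|T|$ be its size in the sense of $\mathfrak N$, possibly $\infty$.

By (ii), the first case holds iff some point of $Q$ occurring in $T$ is not a parameter of its definition. Hence the relation $|T|\ge n$ is definable in $\mathfrak A$, uniformly in the parameters.

For every $n\ge1$ in $\mathfrak N$,

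$$
|T|\ge n\quad\text{iff}\quad |\{\mathbf y\in T:\mathbf y\ge\mathbf u\}|\ge n\text{ for some }\mathbf u\in T.\tag{4}
$$

In the first case this follows from (ii), since replacing $i$ by $i'>i$ increases a tuple lexicographically. In the second case it is a fact about all linear orders, transferred to $\mathfrak N$.

For $F$ over $\sigma_0$, declare $\mathit{Start}_F(\mathbf x,\mathbf v,n)$ true if $n\le0$, or if $F(\mathbf x,\mathbf v)$ holds and

$$
|\{\mathbf y:\ \mathbf y\ge\mathbf x\text{ and }F(\mathbf y,\mathbf v)\}|\ge n.
$$

The first two axioms of $D_0$ are immediate. The third follows from (4), applied to the set of tuples greater than $\mathbf x$ that satisfy $F$. Define $\mathit{Atleast}_F$ and $\mathit{Atmost}_F$ by $D_1$. All these predicates are definable in $\mathfrak A$. By (i), every definable set of integers is then definable in $\mathfrak N$, so $\mathit{Ind}$ holds.

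Finally, the sets counted by the aggregates of $\Lambda$ consist of tuples of integers. Their sizes form the vector $\mathbf a+(\mu+1)^k\,\mathbf p$, and the corresponding $\mathit{Atleast}$ and $\mathit{Atmost}$ formulas hold for these sizes. The statement that $\mathbf a+x\mathbf p\notin\Phi$ for all $x$ is true in $\mathfrak N$. Hence one of the constraints in $\Lambda$ is violated, which contradicts its provability. ∎
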